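# Limits of the energy density and relaxation in hyperbolic optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wave equation with unit density, Dirichlet boundary conditions and fixed finite-energy data in a bounded Lipschitz domain of dimension $d\ge2$. The domain is filled with a time-independent mixture of two isotropic materials with coefficients $\alpha<\beta$. When the mixture becomes fine, the homogenised equation misses a part of the energy. We determine all possible limits of the energy density. The initial distribution of the missing part is fixed by the data and the homogenised design. Afterwards it moves with speed at most $\sqrt\beta$, and every such motion is produced by some sequence of mixtures with the prescribed homogenised limit.

This gives, at any contrast, the relaxation of optimal design problems whose cost is an integral of the energy density with continuous weights. The relaxed cost contains a nonlocal term defined by a minimisation over paths. As an application, we find exactly how much energy can be focused at a point.

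**AMS subject classifications:** 35B27, 35L05, 49J45, 74Q10

**Key words:** optimal design, wave equation, homogenisation, energy density, relaxation

## 1. Introduction

Optimal design problems for the wave equation can be relaxed by homogenisation when the coefficients are independent of time and the cost does not involve derivatives of the state [4]. For such costs Vrdoljak [17] obtained necessary conditions of optimality with finite-energy data, and built a numerical method on them.

This theory does not cover the energy, although concentrating it or keeping it out of a region is a basic aim of design. Costs involving derivatives were relaxed by Maestre, Münch and Pedregal [14] in one space variable, with designs depending on time. Allaire and Kelly [2] treated them after a second-order expansion for low contrast.

The obstacle was identified by Brahim-Otsmane, Francfort and Murat [5]. Unless the initial displacement is adapted to the microstructure, the solution contains a part which tends weakly to zero and keeps a positive energy. Oscillations of this kind have been followed in time for fixed smooth coefficients with oscillating data [9], and for periodic coefficients [6, 7]; see also [8, Section 1.6]. In optimal design, however, the microstructure is the unknown. One needs the set of limits over all microstructures, and to our knowledge this set has not been described before.

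We describe it for two isotropic phases in every dimension $d\ge2$ (Theorem 1). Apart from its initial value, the excess energy obeys a single law: it cannot move faster than waves in the stiffer phase. It can be made to stop, turn, split or collapse to a point, without changing the effective tensor or the local proportions of the phases. The relaxation of energy costs follows (Theorem 2), and so does a sharp focusing result (Theorem 3).

The main task is to construct the mixtures. We build each composite by successive laminations in which adjacent layers have equal travel times. Such layers are known as Goupillaud media [11, 10]. We use their classical periodicity in frequency to show that they release all of their excess energy. Lenses then compress the released wave into guides of negligible volume, where it is described by geometrical optics [12]. Each lamination is performed on so fine a scale that it does not disturb the waves already guided.

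Let $\Omega\subseteq\mathbf R^d$, $d\ge2$, be a bounded Lipschitz domain, $V=H_0^1(\Omega)$ and $H=L^2(\Omega)$. We fix $T>0$, $0<\alpha<\beta$, and data $u^0\in V$, $u^1\in H$, $f\in L^1(0,T;H)$. A *coefficient* is a measurable symmetric matrix function $\mathbf A$ with $\alpha\mathbf I\le\mathbf A\le\beta\mathbf I$. The problem

$$
u''-\operatorname{div}(\mathbf A\nabla u)=f,\qquad u(0)=u^0,\qquad u'(0)=u^1 \tag{1}
$$

has a unique solution in $C([0,T];V)\cap C^1([0,T];H)$. Its energy density

$$
e_{\mathbf A}[u]=\tfrac12\left(|u'|^2+\mathbf A\nabla u\cdot\nabla u\right)
$$

satisfies, for every Lipschitz function $\varphi$ on $\mathbf R^d$,

$$
\frac{d}{dt}\int_\Omega\varphi\,e_{\mathbf A}[u]\,dx=\int_\Omega\left(\varphi fu'-u'\,\mathbf A\nabla u\cdot\nabla\varphi\right)dx. \tag{2}
$$

For finite sums of eigenfunctions this follows by testing with $\varphi u'$, and the general case follows by density.

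For a curve $\mu=(\mu_t)_{t\in[0,T]}$ of finite signed measures on $\overline\Omega$ we put

$$
\|\mu\|=\sup\left\{\int\varphi\,d\mu_t:\ t\in[0,T],\ \varphi\in C^1(\mathbf R^d),\ |\varphi|\le1,\ |\nabla\varphi|\le1\right\}.
$$

For uniformly bounded measures, convergence in this norm is weak $*$ convergence, uniform in time. Integrable functions are identified with measures.

## 2. Optimal design problem

For $\theta\in[0,1]$ let $\lambda_\theta^+=\theta\alpha+(1-\theta)\beta$ and $\lambda_\theta^-=(\theta/\alpha+(1-\theta)/\beta)^{-1}$. Let $\mathcal K(\theta)$ be the set of effective tensors with proportion $\theta$ of the phase $\alpha$. Then $\mathcal K(1)=\{\alpha\mathbf I\}$ and $\mathcal K(0)=\{\beta\mathbf I\}$. For $0<\theta<1$, a symmetric matrix belongs to $\mathcal K(\theta)$ exactly when its eigenvalues satisfy $\lambda_\theta^-\le\lambda_j\le\lambda_\theta^+$ and [13, 15, 16]

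$$
\sum_{j=1}^d\frac1{\lambda_j-\alpha}\le\frac1{\lambda_\theta^--\alpha}+\frac{d-1}{\lambda_\theta^+-\alpha}, \tag{3}
$$

$$
\sum_{j=1}^d\frac1{\beta-\lambda_j}\le\frac1{\beta-\lambda_\theta^-}+\frac{d-1}{\beta-\lambda_\theta^+}. \tag{4}
$$

A *composite* is a pair $\xi=(\theta,\mathbf A)$ with $\mathbf A\in\mathcal K(\theta)$. It is *pure* if $\theta\in\{0,1\}$. Every matrix $a\mathbf I$ with $a\in[\alpha,\beta]$ occurs in a composite, with $\theta$ depending continuously on $a$ (take equality in (3)).

A *design* $D=(\theta,\mathbf A)$ is a measurable function on $\Omega$ whose values are composites. Its *volume* is $\int_\Omega\theta\,dx$, and it is *classical* if its values are pure. We write $\overline{\mathcal A}$ for the set of designs and $\mathcal A$ for the set of classical ones.

We use the following standard facts [15, 1]. With the weak $*$ topology for $\theta$ and the $H$-topology for $\mathbf A$, the set $\overline{\mathcal A}$ is compact and metrisable; let $\rho$ be a metric. $H$-convergence is local and is implied by $L^1$ convergence. Every design is a limit of classical designs. These can be chosen with the same volume, since by locality the volume can be corrected inside shrinking balls.

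Let $e_D$ be the energy density of the solution of (1) for the design $D$. Define

$$
m_D=\tfrac12\left(\lambda_\theta^+\mathbf I-\mathbf A\right)\nabla u^0\cdot\nabla u^0,\qquad m_D(U)=\int_Um_D\,dx.
$$

Thus $0\le m_D\le\beta|\nabla u^0|^2$, and $m_D=0$ wherever $D$ is pure.

Let $\mathcal P$ be the set of $\sqrt\beta$-Lipschitz paths $\gamma:[0,T]\to\overline\Omega$. It is compact for the uniform distance. For a finite nonnegative Borel measure $\pi$ on $\mathcal P$, let $\pi_t$ be its image under $\gamma\mapsto\gamma(t)$, and let $\pi_\bullet$ denote the curve $(\pi_t)$.

**Theorem 1.** *Let $D\in\overline{\mathcal A}$.*

*(a) If classical designs $D_n$ converge to $D$, then there is a nonnegative measure $\pi$ on $\mathcal P$ with $\pi_0=m_D$ such that, along a subsequence,*

$$
\|e_{D_n}-e_D-\pi_\bullet\|\longrightarrow0. \tag{5}
$$

*(b) Conversely, for every nonnegative measure $\pi$ on $\mathcal P$ with $\pi_0=m_D$ there are classical designs $D_n\to D$, with the same volume as $D$, for which (5) holds.*

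Now let $\omega\in C([0,T]\times\overline\Omega)$ and $\omega_T\in C(\overline\Omega)$ be weights of arbitrary sign. Let $J_0$ be any continuous functional on $\overline{\mathcal A}$, for instance the cost of [17]. The optimal design problem is to minimise

$$
I(D)=J_0(D)+\int_0^T\!\!\int_\Omega\omega\,e_D\,dx\,dt+\int_\Omega\omega_T\,e_D(T)\,dx
$$

over $\mathcal A$. The same formula defines $I$ on $\overline{\mathcal A}$, but in general this extension is not the relaxation. Put

$$
W(x)=\min\left\{\int_0^T\omega(t,\gamma(t))\,dt+\omega_T(\gamma(T)):\ \gamma\in\mathcal P,\ \gamma(0)=x\right\}. \tag{6}
$$

**Theorem 2.** *The relaxation of $I|_{\mathcal A}$ is*

$$
J(\theta,\mathbf A)=I(\theta,\mathbf A)+\frac12\int_\Omega W\left(\lambda_\theta^+\mathbf I-\mathbf A\right)\nabla u^0\cdot\nabla u^0\,dx.
$$

*More precisely, $\liminf I(D_n)\ge J(D)$ whenever classical designs $D_n$ converge to $D$, and $I(D_n)\to J(D)$ for some such sequence with the volume of $D$. Consequently $\min_{\overline{\mathcal A}}J=\inf_{\mathcal A}I$, and the minimisers of $J$ are exactly the cluster points of minimising sequences. The same holds with a prescribed volume.*

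The function $W$ does not depend on the design. It is the value function of a control problem with the Hamilton–Jacobi equation $\partial_tW-\sqrt\beta\,|\nabla W|+\omega=0$, evaluated at $t=0$.

Part (a) of Theorem 1 is proved in Section 3. Part (b) and Theorem 2 are proved in Sections 4–6.

## 3. The excess energy

The following decomposition is due to [5]. We prove it in the form that we need. It is valid for $d=1$ as well.

**Lemma 1.** *Let coefficients $\mathbf A_n$ $H$-converge to $\mathbf A$ and converge weakly $*$ to $\overline{\mathbf A}$. Let $u_n$ and $u$ be the corresponding solutions of (1). For $z\in V$ define $R_nz\in V$ by $\operatorname{div}(\mathbf A_n\nabla R_nz)=\operatorname{div}(\mathbf A\nabla z)$. Let $v_n$ solve the homogeneous wave equation with coefficient $\mathbf A_n$ and initial data $(u^0-R_nu^0,0)$. Then*

$$
\left\|e_{\mathbf A_n}[u_n]-e_{\mathbf A}[u]-e_{\mathbf A_n}[v_n]\right\|\to0,\qquad
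e_{\mathbf A_n}[v_n](0)\overset{*}{\rightharpoonup}\tfrac12(\overline{\mathbf A}-\mathbf A)\nabla u^0\cdot\nabla u^0,
$$

*the latter as measures on $\overline\Omega$.*

**Proof.** By $H$-convergence, $R_nz\rightharpoonup z$ in $V$ and $\mathbf A_n\nabla R_nz\rightharpoonup\mathbf A\nabla z$ in $L^2$. If $z_n\rightharpoonup z_\infty$ in $V$ and $\varphi\in C^1(\mathbf R^d)$, testing the equation for $R_nz$ with $\varphi z_n$ gives

$$
\int_\Omega\varphi\,\mathbf A_n\nabla R_nz\cdot\nabla z_n\,dx\longrightarrow\int_\Omega\varphi\,\mathbf A\nabla z\cdot\nabla z_\infty\,dx. \tag{7}
$$

The second claim follows by expanding the square.

Put $\tilde u_n=u_n-v_n$. By the homogenisation theorem for the wave equation [5], solutions whose initial displacements converge weakly in $V$ converge weakly $*$ in $L^\infty(0,T;V)\cap W^{1,\infty}(0,T;H)$ to the homogenised solution. Moreover, $\tilde u_n''-f$ and $v_n''$ are bounded in $L^\infty(0,T;V')$. Hence, for every $t$,

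$$
(\tilde u_n,\tilde u_n')(t)\rightharpoonup(u,u')(t),\qquad(v_n,v_n')(t)\rightharpoonup0\qquad\text{in }V\times H.
$$

By (7), and by (2) with $\varphi=1$, the total energy of $\tilde u_n$ at time $t$ tends to that of $u$. Expanding squares and using (7) again, we obtain $\tilde u_n'(t)\to u'(t)$ in $H$ and $\tilde u_n(t)-R_nu(t)\to0$ in $V$. Therefore

$$
e_{\mathbf A_n}[u_n]-e_{\mathbf A_n}[v_n]=\tfrac12\tilde u_n'(\tilde u_n'+2v_n')+\tfrac12\mathbf A_n\nabla\tilde u_n\cdot\nabla(\tilde u_n+2v_n)
$$

converges weakly $*$ to $e_{\mathbf A}[u]$ at each time. By (2) these curves are equicontinuous, so the convergence is uniform in time. $\square$

If $D_n\to D$ in $L^1$, then $\overline{\mathbf A}=\mathbf A$ and the conserved energy of $v_n$ tends to zero. Thus

$$
D_n\to D\text{ in }L^1\quad\Longrightarrow\quad\rho(D_n,D)+\|e_{D_n}-e_D\|+\|m_{D_n}-m_D\|_{L^1}\to0. \tag{8}
$$

**Proof of Theorem 1(a).** For classical designs $\overline{\mathbf A}=\lambda_\theta^+\mathbf I$. We have

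$$
|v_n'\,\mathbf A_n\nabla v_n|\le\sqrt\beta\;e_{\mathbf A_n}[v_n].
$$

By (2), the density $e_{\mathbf A_n}[v_n]$, extended by zero, therefore solves a continuity equation in $\mathbf R^d$ with a velocity bounded by $\sqrt\beta$.

The superposition principle [3, Theorem 8.2.1] states that a narrowly continuous nonnegative solution of finite mass, with bounded Borel velocity, is the curve of time marginals of a measure on the integral curves of that velocity. Hence $e_{\mathbf A_n}[v_n]=\pi^n_\bullet$. The measure $\pi^n$ is carried by $\mathcal P$, because all its marginals are carried by $\overline\Omega$.

A subsequence of $(\pi^n)$ converges weakly $*$ to some $\pi$. The functions $\gamma\mapsto\varphi(\gamma(t))$ that occur in our norm form a precompact subset of $C(\mathcal P)$, so $\|\pi^n_\bullet-\pi_\bullet\|\to0$. Lemma 1 now gives (5) and $\pi_0=m_D$. $\square$

## 4. Laminates with equal travel times

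Let $\xi_\pm=(\theta_\pm,\mathbf A_\pm)$ be composites which are diagonal in a common orthonormal basis, with eigenvalues $\lambda_j^\pm$, and suppose that $\lambda_k^-<\lambda_k^+$. Layers orthogonal to $\mathbf e_k$, in proportions $\sigma_\pm>0$ with $\sigma_-+\sigma_+=1$, produce the diagonal composite $\xi$ given by [1]

$$
\theta=\sum_\pm\sigma_\pm\theta_\pm,\qquad\frac1{\lambda_k}=\sum_\pm\frac{\sigma_\pm}{\lambda_k^\pm},\qquad\lambda_j=\sum_\pm\sigma_\pm\lambda_j^\pm\quad(j\ne k). \tag{9}
$$

We call this a *splitting* of $\xi$. With $c_\pm=(\lambda_k^\pm)^{1/2}$, the splitting is *balanced* if

$$
\sigma_\pm=\frac{c_\pm}{c_-+c_+},\qquad\text{or equivalently}\qquad\lambda_k=c_-c_+.
$$

Repeated splittings form a binary tree. The *weight* of a leaf is the product of the proportions along its branch.

**Lemma 2.** *For every composite $\xi$ and every $\eta>0$ there is a finite tree of balanced splittings, with root $\xi$, whose non-pure leaves have total weight less than $\eta$.*

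**Proof.** We may assume that $0<\theta<1$. We first find a finite tree of arbitrary splittings with pure leaves. If equality holds in (3) or (4), this is the classical attainability of the bounds [16], [1, Section 2.2]: the composite is obtained from one phase by at most $d$ successive laminations with the other phase, in the directions of its eigenvectors.

If both inequalities are strict, we argue by induction on the number of eigenvalues below $\lambda_\theta^+$. There is at least one, say $\lambda_k$, because $\lambda_\theta^+\mathbf I$ violates (4). Strictness in (3) also gives $\lambda_k>\lambda_\theta^-$. Keep $\theta$ and the other eigenvalues fixed. We can decrease $\lambda_k$ until (3) becomes an equality. We can increase it until (4) becomes an equality or $\lambda_k=\lambda_\theta^+$. By (9), $\xi$ splits into these two composites, and both are covered by the previous case or by the induction hypothesis.

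It remains to approximate a single splitting by balanced ones. The laminates of $\xi_-$ and $\xi_+$ form a curve parametrised by $\log\lambda_k\in[\log\lambda_k^-,\log\lambda_k^+]$. By (9), an interior point of this curve splits into any two points on opposite sides of it. That splitting is balanced when the two parameters are equidistant from the given one.

Take the largest possible distance. Then one of the two points is $\xi_-$ or $\xi_+$, and its proportion is at least $\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$. Repeat with the other point, unless it is also an endpoint. The weight that has not reached $\xi_\pm$ decreases geometrically. Doing this at each of the finitely many nodes of the first tree proves the lemma. $\square$

We next study a balanced laminate in one dimension. Let $b=c_-c_+$, $\ell>0$ and $\tau=\ell/(n(c_-+c_+))$. Divide $(0,\ell)$ into $2n$ layers of alternating thickness $c_+\tau$ and $c_-\tau$, in this order. Put $b_n=c_\pm^2$ on the respective layers and $b_n=b$ outside $(0,\ell)$. Then $b_n$ $H$-converges to $b$. The function

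$$
\zeta_n(x)=\int_0^x\left(1-b/b_n\right)
$$

is $O(1/n)$, and on $(0,\ell)$ we have

$$
\sqrt{b_n}\,\zeta_n'=\pm(c_+-c_-)\ \text{ on the respective layers},\qquad b_n\zeta_n'=b_n-b\overset{*}{\rightharpoonup}(c_+-c_-)^2. \tag{10}
$$

**Lemma 3.** *Let $g\in C_c^\infty(0,\ell)$, and let $w_n$ solve $w''=\partial_x(b_n\partial_xw)$ on $\mathbf R$ with initial data $(\zeta_ng,0)$. Then $w_n\to0$ uniformly on $[0,T]\times\mathbf R$. For $s\ge0$,*

$$
w_n(t,-s)=F_n^-(t-s/\sqrt b),\qquad w_n(t,\ell+s)=F_n^+(t-s/\sqrt b),
$$

*where $F_n^\pm\in H^1_{\rm loc}(\mathbf R)$ vanish on $(-\infty,0]$. Moreover, with $t_*=\ell/\sqrt b$,*

$$
\sup_{t\ge t_*}\int_0^\ell e_{b_n}[w_n](t)\,dx+\sum_\pm\int_{t_*}^\infty|(F_n^\pm)'|^2\,dt\longrightarrow0. \tag{11}
$$

**Proof.** By finite speed of propagation, for bounded times we may work on a large bounded interval. The data tend weakly to zero in the energy space, hence so does $w_n$. The energy bound and the Arzelà–Ascoli theorem give uniform convergence.

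Outside $(0,\ell)$ the data vanish, so the waves there are outgoing. The energy in $(0,\ell)$ decreases at the rate $\sqrt b\sum_\pm|(F_n^\pm)'|^2$. It therefore suffices to show that this energy tends to zero at time $t_*$.

Let $z(x)=\int_0^xb_n^{-1/2}$, so that all interfaces lie at $z\in\tau\mathbf Z$. Write the equation in terms of $r_\pm=w'\pm\sqrt{b_n}\,\partial_xw$. On each layer and on the two half-lines, $r_\pm$ is a function of $t\pm z$. At each interface, $r_++r_-$ and $\sqrt{b_n}(r_+-r_-)$ are continuous for almost every $t$. This system has a unique solution for $L^2$ data, and it conserves the integral of the energy density $(r_+^2+r_-^2)/4$.

Let $q$ be the odd $2\tau$-periodic function equal to $1$ on $(0,\tau)$. At every interface $q(t+z)=q(t-z)$. Hence

$$
r_\pm\longmapsto q(t\pm z)\,r_\pm
$$

maps solutions to solutions, and it leaves the energy density unchanged.

Apply this map to the solution $\hat w_n$ with initial data $(0,(c_+-c_-)g)$. The image has initial values $r_\pm=\pm q(z)(c_+-c_-)g$. By (10), these differ from the initial values for $w_n$ by $\pm\sqrt{b_n}\,\zeta_ng'$, which tends to zero in $L^2$. Consequently

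$$
e_{b_n}[w_n](t_*)-e_{b_n}[\hat w_n](t_*)\to0\quad\text{in }L^1.
$$

The initial displacement of $\hat w_n$ is zero. By Lemma 1, its energy density converges weakly $*$ to that of the d'Alembert solution with speed $\sqrt b$. At time $t_*$ the latter vanishes near $[0,\ell]$. $\square$

## 5. Guiding the excess energy

A *route* is a polygonal path $P:[0,T]\to\Omega$ traversed at a constant speed $c_0$ with $\alpha<c_0^2<\beta$. In this section we fix a route $P$, a number $\kappa>0$ and a measurable set $U$ such that

$$
U\subseteq B(P(0),\kappa),\qquad B(P(0),2\kappa)\subseteq\Omega. \tag{12}
$$

We also fix $c_\pm$ and $b=c_-c_+$, and rotate the coordinates so that the direction of lamination is $\mathbf e_1$.

We say that solutions $z_n$ of the homogeneous equations with coefficients $\mathbf A_n$ *follow* $P$ if

$$
\sup_{t\in[0,T]}\int_{\{|x-P(t)|>(d+2)\kappa\}}e_{\mathbf A_n}[z_n](t)\,dx\longrightarrow0. \tag{13}
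$$

A *column* is a translate of $(0,\ell)\times Q_h$, where $Q_h=(-h,h)^{d-1}$. On a column we use the coordinates $(x_1,y)$ of this model.

**Lemma 4.** *For every $\eta>0$ there are a finite disjoint union $Z\subseteq\Omega$ of congruent columns, an open set $Y\subseteq\Omega\setminus Z$ and a measurable function $a:Y\to[\alpha,\beta]$ such that*

$$
|U\triangle Z|+|Y|<\eta
$$

*and the following holds. Let the coefficients $\mathbf A_n$ equal $a\mathbf I$ on $Y$. On each column let them be diagonal and depend only on $x_1$, with first entry $b_n$. Then, for any column and any $g\in C_c^\infty(0,\ell)$, $\psi\in C_c^\infty(Q_h)$, the solutions with initial data $(\zeta_n(x_1)g(x_1)\psi(y),0)$ follow $P$.*

**Proof.** *Step 1: lenses.* Fix $G\in C_c^\infty(0,1)$ with $G\ge0$ and $\int G=2$. For $\Lambda\ge1$, $h>0$ and $\nu\in\mathbf N$ put $h_j=2^{-j}h$, $s_0=h$ and $s_{j+1}=s_j+\Lambda h_j$. Note that $s_\nu<(2\Lambda+1)h$ for every $\nu$. Let

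$$
N=\bigl((0,s_0)\times Q_h\bigr)\cup\bigcup_{j=0}^{\nu-1}\bigl([s_j,s_{j+1})\times Q_{h_j}\bigr)\cup\bigl([s_\nu,\infty)\times Q_{h_\nu}\bigr).
$$

On this open set define

$$
S(s,y)=S_0(s)-\frac{p(s)|y|^2}{2c_0},\qquad p(s)=\sum_{j=0}^{\nu-1}\frac1{\Lambda h_j}\,G\!\left(\frac{s-s_j}{\Lambda h_j}\right).
$$

Here $S_0(0)=0$, and $S_0'$ is smooth and monotone, equal to $1/\sqrt b$ near $0$ and to $1/c_0$ for $s\ge h/2$.

For $s\le h$, the quantity $|\nabla S|^{-2}$ lies between $b$ and $c_0^2$. For $s\ge h$ we have, in $N$,

$$
c_0\nabla S=\left(1-\tfrac12p'|y|^2,\,-py\right),\qquad|py|\le C/\Lambda,\qquad|p'||y|^2\le C/\Lambda^2,
$$

with $C$ depending only on $d$ and $G$. Since $\alpha<c_0^2<\beta$, we can fix $\Lambda$, independently of $h$ and $\nu$, so that $|p'||y|^2\le1$ and $|\nabla S|^{-2}\in[\alpha,\beta]$ in $N$.

The gradient lines of $S$ are graphs over $s$ and satisfy

$$
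\frac{dy}{ds}=-\frac{p\,y}{1-\frac12p'|y|^2}.
$$

On $[s_j,s_{j+1}]$, with $j<\nu$, the vector $y$ is multiplied by a nonincreasing positive factor whose final value is at most $e^{-4/3}<1/2$. Elsewhere $y$ is constant. Hence every gradient line starting on $\{0\}\times Q_h$ stays in $N$.

*Step 2: columns and curves.* Prolong the model column by $(2\Lambda+1)h$ at both ends, and call the closure of the result a *box*. Enlarge the box slightly about its centre to obtain a *cell*, and tile $\mathbf R^d$ by a grid of such cells. Select the cells in which $U$ occupies more than half of the volume and whose closures miss $P([0,T])$.

For a fixed shape, the union of the selected cells tends to $U$ in measure as their diameter $\delta$ tends to zero. Choose $\ell/h$ large and the enlargement small, and then choose $\delta$ small. The selected columns then have a union $Z$ with $|U\triangle Z|<\eta/2$, and their prolongations have total volume less than $\eta/4$. Below, $\delta$ is also taken small compared with $\kappa$. The constants in $O(\delta)$ depend only on $d,\alpha,\beta$ and $G$.

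From the centre of each of the two end faces of each selected column we draw a polygon. It runs along the axis to a first vertex, situated outside the box and inside the cell. It continues to the boundary of the cell, and along a face to a corner. It then runs along grid edges, one coordinate at a time, to a corner of a cell containing $P(0)$. Finally it goes to $P(0)$ and follows $P$.

The part preceding $P$ has length at most $\sqrt d\,\kappa+O(\delta)$ and lies in $B(P(0),\kappa+O(\delta))$. Only the first segment meets a selected box.

Since $d\ge2$, an arbitrarily small displacement of the vertices after the first ensures that all vertices are distinct, and that none lies on a segment, of any polygon, which does not end at it. Each corner then has a small ball around it which meets only its two segments and no selected box. Round the corner smoothly inside the concentric ball of half the radius.

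We obtain finitely many smooth curves $\Gamma:[0,L]\to\Omega$, parametrised by arc length, with

$$
L>c_0T+h,\qquad\bigl|\Gamma(s)-P(\min\{s/c_0,T\})\bigr|\le(d+1)\kappa. \tag{14}
$$

They may cross themselves or each other, but only away from the selected boxes and from the rounded corners.

*Step 3: guides.* Along each curve choose an orthonormal normal frame with $\mathbf n_i'=-k_i\Gamma'$, where $k_i=\Gamma''\cdot\mathbf n_i$, starting from $\mathbf e_2,\dots,\mathbf e_d$. On $N\cap\{s<L\}$ define the *guide*

$$
\Phi(s,y)=\Gamma(s)+\sum_iy_i\mathbf n_i(s).
$$

The Euclidean metric pulls back to $\Theta^2ds^2+|dy|^2$, where $\Theta=1-\sum_ik_iy_i$. In particular $\Theta=1$ on the straight parts, which include $\{s\le s_\nu\}$. From now on, differential operators in a guide refer to this metric. Put

$$
a=|\nabla S|^{-2}.
$$

For $s\ge s_\nu$ this equals $c_0^2\Theta^2$.

The curves being fixed, choose $\nu$ large. Then each $\Phi$ is a local diffeomorphism of bounded multiplicity into $\Omega\setminus Z$, we have $a\in[\alpha,\beta]$, and the parts $\{s\ge s_\nu\}$ have total volume less than $\eta/4$. Moreover, two distinct parameter points, in the same guide or in different ones, can have the same image only if both belong to straight parts outside the selected boxes. At both of them $a=c_0^2$. Thus $a$ is well defined on the union $Y$ of the images, and $|Y|<\eta/2$.

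*Step 4: an approximate solution.* Fix a column, and $g$ and $\psi$. In each of the two guides attached to this column, solve

$$
2a\nabla S\cdot\nabla\Psi+\Psi\operatorname{div}(a\nabla S)=0,\qquad\Psi(0,y)=\psi(y),
$$

along the gradient lines issuing from $\{0\}\times Q_h$, and put $\Psi=0$ off these lines. For $s\ge s_\nu$ the lines are still $y=\text{const}$. By Step 1, $\Psi$ is smooth and vanishes near the lateral boundary of $N$, and $S\ge0$ on its support.

Since $a|\nabla S|^2=1$, every $F\in H^1_{\rm loc}(\mathbf R)$ satisfies, in the sense of distributions,

$$
\left(\partial_t^2-\operatorname{div}a\nabla\right)\bigl(\Psi F(t-S)\bigr)=-F(t-S)\operatorname{div}(a\nabla\Psi). \tag{15}
$$

Take $w_n$ and $F_n^\pm$ from Lemma 3. Define $\hat z_n=w_n\psi$ in the column and $\hat z_n=\Psi F_n^\pm(t-S)$ in its two guides, adding the contributions at crossings. Put $\hat z_n=0$ elsewhere.

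Near $s=0$ we have $a=b$, $S=s/\sqrt b$ and $\Psi=\psi$. Hence $\hat z_n=w_n\psi$ on both sides of each end face, and no interface terms arise. Near $s=L$ we have $S>T$ by (14), so the wave vanishes there. It follows that $\hat z_n\in C([0,T];V)\cap C^1([0,T];H)$, with the required initial data.

In the column its residual is $-w_n\sum_{j\ge2}(\mathbf A_n)_{jj}\partial_j^2\psi$, and in the guides it is given by (15). By Lemma 3 both tend to zero uniformly. The energy estimate shows that the difference between $\hat z_n$ and the exact solution tends to zero in energy, uniformly in time.

*Step 5: location of the energy.* We have $t_*=O(\delta)$. For $t\le t_*$ the column lies within $\kappa+O(\delta)$ of $P(t)$. For $t\ge t_*$ the energy of $\hat z_n$ in the column tends to zero uniformly, by Lemma 3.

In a guide, the wave vanishes where $S>t$. Since $\partial_sS$ is bounded below, its energy on $\{t-S>t_*\}$ is at most a constant, independent of $n$, times

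$$
\int_{t_*}^\infty|(F_n^\pm)'|^2\,dt+\sup_{[0,T]}|F_n^\pm|^2,
$$

which tends to zero. At the remaining points $0\le t-S\le t_*$. As $|c_0S-s|=O(\delta)$, we have $|s-c_0t|=O(\delta)$ there. By (14),

$$
|\Phi(s,y)-P(t)|\le(d+1)\kappa+O(\delta)\le(d+2)\kappa.
$$

This proves (13). $\square$

## 6. Construction of the designs

We keep the assumption (12). Write $\delta_P$ for the curve of Dirac masses $(\delta_{P(t)})$, and put $M(D)=m_D(\Omega)$. We call $\tilde D$ an *$\varepsilon$-refinement of $D$ on $U$* if the two designs have the same volume,

$$
\rho(\tilde D,D)<\varepsilon,\qquad|\{\tilde D\ne D\}\setminus U|<\varepsilon, \tag{16}
$$

and

$$
\left\|e_{\tilde D}-e_D-\bigl(M(D)-M(\tilde D)\bigr)\delta_P\right\|\le(d+2)\kappa\bigl(M(D)-M(\tilde D)\bigr)+\varepsilon. \tag{17}
$$

The differences in (17) telescope. Hence an $\varepsilon$-refinement on $U$, followed by an $\varepsilon'$-refinement on a subset of $U$, is an $(\varepsilon+\varepsilon')$-refinement on $U$.

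**Lemma 5.** *Let $D=\xi$ on $U$, where $\xi$ has a balanced splitting into $\xi_\pm$ with proportions $\sigma_\pm$. For every $\varepsilon>0$ there are an $\varepsilon$-refinement $\tilde D$ of $D$ on $U$ and disjoint sets $U_\pm\subseteq U$ such that $\tilde D=\xi_\pm$ on $U_\pm$ and $\bigl||U_\pm|-\sigma_\pm|U|\bigr|<\varepsilon$.*

**Proof.** We may assume that $|U|>0$, and we use the basis of the splitting, with direction of lamination $\mathbf e_1$. Reserve a subset $U_0\subseteq U$ of small positive measure, and apply Lemma 4 to $U\setminus U_0$ with $\eta$ much smaller than $|U_0|$.

Change $D$ to $\xi$ on $Z$, and to an isotropic composite with matrix $a\mathbf I$ on $Y$. This alters $D$ on a set of measure less than $\eta$. Since $\xi$ is not pure, we can restore the volume by inserting a pure phase on a subset of $U_0\setminus(Z\cup Y)$. Call the result $D'=(\theta',\mathbf A')$. By (8), it is an $\varepsilon/2$-refinement of $D$ if $|U_0|$ is small enough.

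Now keep $D'$ fixed. Obtain $D_n$ by filling each column with $2n$ layers of $\xi_\pm$, as in Section 4. The volume is unchanged, and $D_n\to D'$ by (9) and locality. By (9) and (10), the weak $*$ limit of $\mathbf A_n$ is

$$
\mathbf A'+(c_+-c_-)^2\,1_Z\,\mathbf e_1\otimes\mathbf e_1.
$$

Let $v_n$ be as in Lemma 1. Both its total energy and $M(D')-M(D_n)$ converge to

$$
E=\tfrac12(c_+-c_-)^2\int_Z|\partial_1u^0|^2\,dx.
$$

We claim that the $v_n$ follow $P$. Let $\phi$ be a finite sum of products $g\psi$ supported in the columns. Such sums are dense in $L^2(Z)$. Put $z_n^0=\zeta_n\phi$, using the coordinates of each column. Then $z_n^0\rightharpoonup0$ in $V$, so

$$
\int_\Omega\mathbf A_n\nabla R_nu^0\cdot\nabla z_n^0\,dx=\int_\Omega\mathbf A'\nabla u^0\cdot\nabla z_n^0\,dx\to0.
$$

Furthermore $\nabla z_n^0=\zeta_n'\phi\,\mathbf e_1+O(1/n)$, and (10) gives

$$
\int_\Omega\mathbf A_n\nabla u^0\cdot\nabla z_n^0\to(c_+-c_-)^2\int_Z\phi\,\partial_1u^0,\qquad
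\int_\Omega\mathbf A_n\nabla z_n^0\cdot\nabla z_n^0\to(c_+-c_-)^2\int_Z\phi^2.
$$

Let $z_n$ be the solution with data $(z_n^0,0)$. By these limits, the conserved energy of $v_n-z_n$ tends to

$$
\tfrac12(c_+-c_-)^2\int_Z|\partial_1u^0-\phi|^2\,dx,
$$

which can be made arbitrarily small. The $z_n$ follow $P$, by Lemma 4 and linearity. This proves the claim.

The claim and the definition of the norm give

$$
\limsup_n\|e_{\mathbf A_n}[v_n]-E\delta_P\|\le(d+2)\kappa E.
$$

By Lemma 1, $D_n$ is an $\varepsilon/2$-refinement of $D'$ on $U$ for large $n$. Take $\tilde D=D_n$, and let $U_\pm$ be the parts of the two families of layers that lie in $U$. Their measures differ from $\sigma_\pm|U|$ by at most $|U_0|+2\eta$. $\square$

**Lemma 6.** *Let $D$ be constant on $U$. For every $\varepsilon>0$ there is a design $\tilde D$ of the same volume which satisfies (16), is pure on $U$ outside a set of measure less than $\varepsilon$, and satisfies*

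$$
\|e_{\tilde D}-e_D-m_D(U)\delta_P\|\le(d+2)\kappa\,m_D(U)+\varepsilon.
$$

**Proof.** Take a tree from Lemma 2 for the value of $D$ on $U$. Apply Lemma 5 at the root, and then at the other non-terminal nodes, one at a time. At each node we use the set assigned to it by its parent, after removing the points at which the design has since been changed.

The number of steps is fixed by the tree, and every tolerance is at our disposal. We therefore obtain, for any $\varepsilon'>0$, an $\varepsilon'$-refinement $\tilde D$ which is pure on $U$ outside a set of measure less than $\varepsilon'$.

Thus $m_D-m_{\tilde D}=1_Um_D$ outside a set of measure less than $2\varepsilon'$. Both densities are bounded by $\beta|\nabla u^0|^2$, so $M(D)-M(\tilde D)\to m_D(U)$ as $\varepsilon'\to0$. The conclusion follows from (17). $\square$

**Lemma 7.** *Every $\gamma\in\mathcal P$ with $\gamma(0)\in\Omega$ is a uniform limit of routes starting at $\gamma(0)$.*

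**Proof.** Cover $\partial\Omega$ by finitely many charts in which $\Omega$ lies above a Lipschitz graph in a direction $\mathbf d_i$. Choose smooth functions $\varphi_i\ge0$, supported in these charts and vanishing at $\gamma(0)$, with $\sum\varphi_i>0$ on $\partial\Omega$. For small $\varepsilon$, the composition of the maps $x\mapsto x+\varepsilon\varphi_i(x)\mathbf d_i$ sends $\overline\Omega$ into $\Omega$. It fixes $\gamma(0)$, moves points by $O(\varepsilon)$ and has Lipschitz constant $1+O(\varepsilon)$.

Apply this map to $\gamma$ and slow the resulting path down slightly. We get a nearby path in $\Omega$ whose Lipschitz constant is less than some $c_0\in(\sqrt\alpha,\sqrt\beta)$. On a fine time grid with step $\Delta t$, join its consecutive points by two segments of total length $c_0\Delta t$. $\square$

**Proof of Theorem 1(b).** Fix $\varepsilon\in(0,1)$. Below, $C$ depends only on $d$, $\beta$ and $u^0$.

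Approximate $D$ in $L^1$ by a design with finitely many values, and correct the volume by inserting a pure phase on a small set. By (8), we obtain a finitely valued design $\hat D$, with the volume of $D$, such that

$$
\rho(\hat D,D)+\|e_{\hat D}-e_D\|+\|m_{\hat D}-m_D\|_{L^1}<\varepsilon.
$$

Choose a compact set $\Omega'\subset\Omega$ with $\int_{\Omega\setminus\Omega'}|\nabla u^0|^2<\varepsilon$, and $\kappa\le\varepsilon$ with $0<2\kappa<\operatorname{dist}(\Omega',\partial\Omega)$. Partition $\Omega'$ into finitely many Borel sets $E_l$, of diameter less than $\kappa$, on which $\hat D$ is constant. Partition each set $\{\gamma\in\mathcal P:\gamma(0)\in E_l\}$ into finitely many nonempty Borel sets $\mathcal P_{li}$ of diameter less than $\varepsilon$.

Since $\sum_i\pi(\mathcal P_{li})=m_D(E_l)$ and $m_D$ has no atoms, we can partition $E_l$ into sets $U_{li}$ with $m_D(U_{li})=\pi(\mathcal P_{li})$. By Lemma 7 there is a route $P_{li}$ which starts in $E_l$ and lies within $\varepsilon$ of some path of $\mathcal P_{li}$. Then (12) holds for $P_{li}$, $\kappa$ and $U_{li}$, and

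$$
\Bigl\|\pi_\bullet-\sum_{l,i}m_D(U_{li})\,\delta_{P_{li}}\Bigr\|\le C\varepsilon.
$$

Starting from $\hat D$, apply Lemma 6 successively to these finitely many sets and routes. Each time, first remove from $U_{li}$ the points at which the design has already been changed. If the tolerances are small enough, the final design $\tilde D$ has the volume of $D$ and satisfies

$$
\rho(\tilde D,D)<2\varepsilon,\qquad\|e_{\tilde D}-e_D-\pi_\bullet\|\le C\varepsilon,\qquad M(\tilde D)\le C\varepsilon.
$$

The last bound holds because $\tilde D$ is pure on $\Omega'$ outside a set of arbitrarily small measure.

Finally, take any classical designs $D_n\to\tilde D$ with the same volume. By Lemma 1 and conservation of energy,

$$
\limsup_n\|e_{D_n}-e_{\tilde D}\|\le M(\tilde D)\le C\varepsilon.
$$

Thus some classical design of the right volume lies within $3\varepsilon$ of $D$, and its energy density lies within $C\varepsilon$ of $e_D+\pi_\bullet$. Letting $\varepsilon\to0$ completes the proof. $\square$

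**Proof of Theorem 2.** Denote by $\mathcal L(\gamma)$ the expression minimised in (6). If $D_n\to D$ and (5) holds, then

$$
I(D_n)\longrightarrow I(D)+\int_{\mathcal P}\mathcal L\,d\pi\ \ge\ I(D)+\int_\Omega W\,m_D\,dx=J(D).
$$

Together with Theorem 1(a), this gives the lower bound.

Since $\mathcal L$ is continuous and $\mathcal P$ is compact, the measurable selection theorem provides a measurable map $x\mapsto\gamma_x$ of minimisers in (6). If $\pi$ is the image of $m_D\,dx$ under this map, equality holds above. Theorem 1(b) then gives the recovery sequence. The remaining statements follow from the compactness of $\overline{\mathcal A}$ and the continuity of the volume. $\square$

**Remark 1.** The kinetic and potential energies may carry different weights. The proof of Lemma 1 treats them separately. Moreover, testing the equation for $v_n$ with $\varphi(t,x)v_n$ shows that $|v_n'|^2-\mathbf A_n\nabla v_n\cdot\nabla v_n\overset{*}{\rightharpoonup}0$ on $[0,T]\times\overline\Omega$. Theorem 2 therefore also holds for the running cost $\omega_1|u'|^2+\omega_2\,\mathbf A\nabla u\cdot\nabla u$ with continuous weights, on taking $\omega=\omega_1+\omega_2$ in (6).

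## 7. Examples

The homogenised energy density is integrable, so it carries no energy at a single point. Fine mixtures behave differently, and the corresponding design problem can be solved exactly.

**Theorem 3.** *Let $x_*\in\overline\Omega$, and let $\Omega_*$ be the set of points of $\Omega$ which can be joined to $x_*$ in $\overline\Omega$ by a curve of length at most $\sqrt\beta\,T$. Then, with no constraint on the volume,*

$$
\lim_{r\to0}\ \sup_{D\in\mathcal A}\int_{\Omega\cap B(x_*,r)}e_D(T)\,dx=\frac{(\sqrt\beta-\sqrt\alpha)^2}{2}\int_{\Omega_*}|\nabla u^0|^2\,dx.
$$

**Proof.** With $\sigma=\alpha+\theta(\beta-\alpha)$ we have

$$
\lambda_\theta^+-\lambda_\theta^-=\alpha+\beta-\sigma-\frac{\alpha\beta}\sigma\le(\sqrt\beta-\sqrt\alpha)^2,
$$

with equality for $\theta_*=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$. Hence

$$
m_D\le\tfrac12(\sqrt\beta-\sqrt\alpha)^2|\nabla u^0|^2.
$$

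Equality holds for the design $D_*$ made of simple laminates with proportion $\theta_*$ and layers orthogonal to $\nabla u^0$.

The limit in the statement exists by monotonicity. Take $r_n\to0$ and nearly optimal classical designs, and pass to a subsequence as in Theorem 1(a). The limit is then at most

$$
(e_D(T)+\pi_T)(\{x_*\})=\pi_T(\{x_*\})\le m_D(\Omega_*).
$$

This proves one inequality. For the other, select measurably a path in $\mathcal P$ from each point of $\Omega_*$ to $x_*$, and the constant path at all other points. Apply Theorem 1(b) to $D_*$ and to the image of $m_{D_*}dx$ under this selection. $\square$

The opposite aim is to keep energy away from a region at the final time. Let $\omega=0$ and $\omega_T\ge0$, and suppose that every point of $\Omega$ can be joined in $\overline\Omega$ to a zero of $\omega_T$ by a curve of length at most $\sqrt\beta\,T$. Then $W=0$ and $J=I$. In this case the homogenised cost is the correct relaxation, because all of the excess energy can be sent where it is not counted.

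**Remark 2.** The assumption $d\ge2$ is necessary in Theorem 1(b). Let $d=1$, let $\theta\in(0,1)$ be constant, and let $u^0\ne0$. Using $\varphi(x)=\int^x\mathbf A_n^{-1/2}$ in (2) for $v_n$, we find that the centre of mass of $\pi_t$ moves with speed at most $(\theta/\sqrt\alpha+(1-\theta)/\sqrt\beta)^{-1}<\sqrt\beta$.

**Remark 3.** The designs constructed here depend on the data and involve many length scales, and we obtain no rate of convergence. The proof uses the fact that laminates exhaust $\mathcal K(\theta)$. We make no claim for more than two phases, for anisotropic phases, or for multiple state equations.
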